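# Stochastic Center of Gravity for Tracking: Error Bounds without the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider tracking the minimum point of a drifting strongly convex function on $\mathbb R^q$ from one noisy gradient per step. The error bound of Kosaty, Vakhitov, Granichin and Yuchi for the Stochastic Fast Gradient grows as a power of the condition number $\kappa$, as do later bounds for gradient and momentum methods. We show that under the same bound on the gradient drift this growth can be removed. A center-of-gravity method with forgetting has a mean squared error bound in which the smoothness constant does not appear. We also prove a lower bound for all randomized algorithms in every dimension. Together the results show that the best tracking radius is governed by $\min\{q,\sqrt\kappa\}$. They determine it up to a factor $\ln 2q$ in root mean square, and up to a constant if a small fixed fraction of time instances may be excluded.

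## I. INTRODUCTION

Nesterov's Fast Gradient minimizes a smooth strongly convex function at a rate governed by $\sqrt\kappa$, and this rate cannot be improved in high dimension [2]. The center-of-gravity method of Levin and Newman [3], [4] has a rate governed by the dimension instead. However, it discards regions of space permanently, which is unsafe when the measurements are noisy and the minimum moves.

The theory of tracking has concentrated on gradient-type methods. Gradient descent is analyzed in [5], and its stochastic version in [6]. Kosaty et al. [1] proposed the Stochastic Fast Gradient for Tracking (SFGT) and bounded its mean squared error when the gradient changes by a bounded amount per step. For bounded drift of the minimum point, Madden et al. [7] obtained an error proportional to $\sqrt\kappa$ by repeatedly querying an old function. They proved a matching lower bound in infinite dimension and asked about finite dimension. Recent work treats the cost of momentum [8] and smoother drift [9], again for losses with Lipschitz gradients.

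The closest methods to ours address a fixed minimum point. Marsden et al. [10] analyze a stochastic cutting-plane method under a directional noise bound. Its cost contains the logarithm of a Lipschitz constant, which restarting would pay again each time. We use their observation that only the noise component pointing toward the target matters. Paes Leme et al. [11] replace the localization set by a log-concave density and query its centroid, obtaining regret proportional to the Lipschitz constant. We use such a density too, and flatten it by classical exponential forgetting [12].

Our main result is a tracking bound that involves neither the smoothness constant nor a bound on the gradient norm. We know of no earlier bound of this kind. The reason it is possible is that level sets, however thin, change their volume slowly under bounded gradient drift. Their shape therefore has to be learned only once and then maintained.

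Section II states the problem and the algorithm. Section III gives the upper and lower bounds, Section IV compares them with earlier ones, and Section V concludes. All proofs are in the Appendix.

## II. PROBLEM AND ALGORITHM FORMULATION

Let $f_n:\mathbb R^q\to\mathbb R$, $n\ge0$, be unknown differentiable functions, fixed in advance, with minimum points $\theta_n$. At time $n$ an algorithm uses its earlier measurements, and possibly randomization, to choose an estimate $\hat\theta_n$ and a query $x_n$. It then observes
$$Y_n=\nabla f_n(x_n)+\xi_n .$$
As in [1], we seek a small constant $C$ such that
$$\mathbb E\|\hat\theta_n-\theta_n\|^2\le C\quad\text{for all sufficiently large } n. \tag{1}$$

We use either of the next two assumptions. Whenever a constant $L$ is given, $\kappa=L/\mu$.

*Assumption 1.* Every $f_n$ is $\mu$-strongly convex.

*Assumption 1′.* For all $n$ and $x$,
$$\|\nabla f_n(x)\|\le L\|x-\theta_n\|,\qquad \langle\nabla f_n(x),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2 .$$

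*Note 1.* Assumption 1′ is the one printed in [1], and it allows nonconvex functions. The estimate-sequence argument there also uses strong convexity and an $L$-Lipschitz gradient. We call functions with these two properties the *smooth class*.

*Assumption 2.* For some $c>0$ and all $n,x$, $\ \|\nabla f_{n+1}(x)-\nabla f_n(x)\|\le c$.

*Note 2.* This is condition (6) of [1]. We do not need its condition (5) on function values. Under Assumption 1 or 1′,
$$\|\theta_{n+1}-\theta_n\|\le\|\nabla f_n(\theta_{n+1})\|/\mu\le c/\mu. \tag{2}$$

*Assumption 3.* Conditionally on the past and on $x_n$, the noise $\xi_n$ has zero mean and covariance at most $s^2I$.

*Note 3.* Noise with conditional total variance at most $\sigma^2$ satisfies this with $s=\sigma$. For isotropic noise, as in the simulations of [1], the total variance is $qs^2$.

Write $[t]_+=\max\{t,0\}$. The Stochastic Center of Gravity for Tracking (SCGT) algorithm is as follows.

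1) Choose $\hat\theta_0$, $\delta\in(0,10^{-6}]$, $K\ge2$ and an integer $N\ge1$. Set
$$B=1+\Big\lfloor\Big(\frac{s}{Nc}\Big)^{2/3}\Big\rfloor,\qquad T=NB,\qquad R=\frac K\mu\Big(2cT+\frac s{\sqrt B}\Big),$$
$\lambda=e^{-\delta^2/q}$ and $U_0(x)=\|x-\hat\theta_0\|^2/R^2$.

2) *Round* $k\ge0$ occupies the times $kB\le n<(k+1)B$.

   a) Let $Z_k=\int e^{-U_k}$ and $w_k=e^{-U_k}/Z_k$. Let $m_k$ and $\Sigma_k$ be the mean and covariance of $w_k$.

   b) Draw $\zeta_k$ uniformly from the unit ball and set $y_k=m_k+\delta\Sigma_k^{1/2}\zeta_k$.

   c) Query $y_k$ at all $B$ times and let $\bar Y_k$ be the average measurement.

   d) Set $U_{k+1}=\lambda(U_k+\ell_k)$, where
   $$\ell_k(x)=\delta\Big[1+\frac{\langle\bar Y_k,x-y_k\rangle}{\mu R^2}\Big]_+ .$$

3) *Epoch* $j\ge0$ consists of the rounds $jN\le k<(j+1)N$. The estimate is constant during an epoch. At its end:

   a) Among its $N$ points $y_k$, let $p_j$ be one that is the center of a smallest ball containing more than half of them.

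   b) Obtain $\hat\theta_{(j+1)T}$ by moving $\hat\theta_{jT}$ toward $p_j$ through the distance $\min\{2R,\|p_j-\hat\theta_{jT}\|\}$.

Each $U_k$ is finite and convex, and $U_k\ge\lambda^kU_0\ge0$, so all steps are well defined. The choice of $B$ gives
$$R\le\frac K\mu\Big(2Nc+3(Ncs^2)^{1/3}\Big). \tag{3}$$

## III. MAIN RESULT

**Theorem 1.** Let Assumptions 2 and 3 hold. There are absolute constants $K$ and $C_0$ for which (a) and (b) hold.

(a) Under Assumption 1, put $Q=q\ln 2q$. SCGT with $\delta=10^{-6}$ and $N=\lceil KQ\rceil$ solves problem (1) with
$$C=\frac{C_0}{\mu^2}\Big[(Qc)^2+(Qcs^2)^{2/3}\Big]. \tag{4}$$
Moreover, there is a finite $n_0$ such that
$$\mathbb E\exp\Big(\frac{\|\hat\theta_n-\theta_n\|}{20R}\Big)\le300\qquad\text{for all } n\ge n_0. \tag{5}$$
If $\|\nabla f_0(x)\|\le L\|x-\theta_0\|$ for all $x$, one can take
$$n_0\le C_0T\big(1+\|\hat\theta_0-\theta_0\|/R+\ln\kappa\big).$$

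(b) Under Assumption 1′, the same statements hold with $Q=q\ln(2q\kappa)$.

(c) Under either assumption, let $\varepsilon\in(0,1)$. Run SCGT with $\delta=10^{-6}\varepsilon$, a sufficiently large $K$ depending only on $\varepsilon$, and $N=\lceil Kq\rceil$. Replace step 3b by $\hat\theta_{(j+1)T}=p_j$. Then, for a constant $C_\varepsilon$ depending only on $\varepsilon$,
$$\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb P\Big(\|\hat\theta_i-\theta_i\|>C_\varepsilon\frac{qc+(qcs^2)^{1/3}}{\mu}\Big)\le\varepsilon .$$

*Note 4.* In (a) the gradient need not be Lipschitz, and $L$ affects only the length of the transient. The error has exponential tails although the noise has only two moments.

The dimension cannot be removed as well. Define
$$\Delta=\frac{\min\{q,\sqrt\kappa\}\,c+(qcs^2)^{1/3}}{\mu}.$$

**Theorem 2.** Fix $q\ge1$, $L\ge\mu>0$, $c>0$ and $s\ge0$, and let the $\xi_n$ be independent $\mathcal N(0,s^2I)$ vectors. For every randomized algorithm there is a sequence in the smooth class, satisfying Assumption 2, for which
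$$\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb P\big(\|\hat\theta_i-\theta_i\|\ge10^{-5}\Delta\big)\ge10^{-3}.$$

For $\kappa\le q^2$ the matching upper bound follows from the standard Lyapunov analysis of the Fast Gradient. We include it for completeness and do not claim it as new.

**Proposition 1.** In the smooth class, under Assumptions 2 and 3, the Fast Gradient with suitable constant parameters satisfies
$$\limsup_{n\to\infty}\mathbb E\|\hat\theta_n-\theta_n\|^2\le\big[30\kappa c^2+36(qcs^2)^{2/3}\big]/\mu^2 .$$

**Corollary.** Consider the smooth class under Assumptions 2 and 3.

(i) The infimum of the constants $C$ that an algorithm can guarantee in (1) lies between $10^{-13}\Delta^2$ and $O(\Delta^2\ln^2 2q)$.

(ii) Fix $\varepsilon\in(0,10^{-3})$. Consider the radii that an algorithm can guarantee outside an expected long-run fraction $\varepsilon$ of time instances. Their infimum is of order $\Delta$, with constants depending only on $\varepsilon$.

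Both lower bounds follow from Theorem 2. For the upper bounds, use Theorem 1 if $q\le\sqrt\kappa$. Otherwise use Proposition 1, together with Markov's inequality for (ii).

## IV. COMPARISON

Our comparison is analytical; we report no simulations. Table I lists bounds on $\mu^2C$, up to absolute constants, for isotropic noise.

TABLE I: Bounds on the mean squared tracking error

| Method | Bound on $\mu^2C$ |
|---|---|
| SFGT, Theorem 1 of [1] | never smaller than $\sqrt\kappa\,c^2$ |
| Stochastic gradient [6] | $\kappa^2c^2+(qcs^2)^{2/3}$ |
| Long-step Nesterov [7], exact gradients of old functions | $\kappa c^2$ |
| Tuned Fast Gradient | $\kappa c^2+(qcs^2)^{2/3}$ |
| SCGT | $(qc\ln2q)^2+(qcs^2\ln 2q)^{2/3}$ |
| Lower bound | $\min\{q^2,\kappa\}c^2+(qcs^2)^{2/3}$ |

For the first row, the constant in [1, (8)–(9)] contains the term $c^2/(\mu\eta\alpha_x)$, in the notation used there. The parameter conditions force $\eta<\mu$ and $\alpha_x\le\kappa^{-1/2}$. Thus, with $q,\mu,c,s$ fixed, the first four bounds diverge as $L\to\infty$, while (4) does not change.

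This regime arises when $f_n=F+g_n$, where $g_n$ is a drifting strongly convex loss and $F$ is a fixed convex penalty. The constant $c$ depends only on $g_n$, so (4) holds however stiff the penalty is. In contrast, translating a function at speed $d$ along its stiffest direction gives $c=Ld$, and we claim no gain over gradient descent in that case.

## V. CONCLUSIONS

Under bounded gradient drift, the attainable tracking error in a fixed dimension stays bounded as the conditioning deteriorates. The factor $\sqrt\kappa$ of accelerated methods is optimal up to $\kappa\approx q^2$, beyond which it can be replaced by roughly $q$.

The result concerns the use of measurements, not arithmetic cost: SCGT needs the moments of a log-concave density, and our constants are very large. Its transient bound is linear in the initial error. We do not know whether the factor $\ln 2q$ in (4) is necessary. If only the total noise variance is bounded, Theorem 1 still applies by Note 3, but we do not claim that its noise term then has the best dependence on $q$.

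## VI. APPENDIX

### A. Lemmas for Theorem 1

In Subsections A and B we replace $f_n(x)$ by $f_n(rx)/(\mu r^2)$, where $r=R/K$. The algorithm and $\kappa$ are invariant under this change of units, so we may assume
$$\mu=1,\qquad R=K,\qquad 2cT\le1,\qquad s^2\le B.$$
Let $\vartheta_j=\theta_{jT}$. Write $|S|$ for volume and $\mathbb B(x,r)$ for a closed ball. Put $\omega=1$ under Assumption 1 and $\omega=\kappa$ under Assumption 1′.

**Lemma 1.** *There are nonrandom sets $S_j\subseteq\mathbb B(\vartheta_j,1)$ and $G_j\subseteq\mathbb B(\vartheta_j,2K)$ such that*
$$0<|S_j|\le4^q|S_{j+1}|,\qquad |G_j|\le(4K^2\omega)^q|S_j|. \tag{6}$$
*Moreover, for every time $n$ in epoch $j$ and all $i\ge0$, $x\in S_{j+i}$, $y\in\mathbb R^q$,*
$$\langle\nabla f_n(y),x-y\rangle+\tfrac14\|x-y\|^2\le2(i+2)^2-K^2\,\mathbf 1\{i=0,\ y\notin G_j\}. \tag{7}$$

*Proof.* Under Assumption 1, let
$$\rho_n(x)=\sqrt{2(f_n(x)-f_n(\theta_n))}\ \ge\ \|x-\theta_n\|.$$
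The difference $f_{n'}-f_n$ is $c|n-n'|$-Lipschitz. Comparing its values at $x$ and $\theta_{n'}$ gives $\rho_{n'}^2\le\rho_n^2+2c|n-n'|\rho_{n'}$. By symmetry,
$$|\rho_{n'}(x)-\rho_n(x)|\le2c|n-n'|, \tag{8}$$
which is at most $|n-n'|/T$.

Take $S_j=\{\rho_{jT}\le1\}$ and $G_j=\{\rho_{jT}\le2K\}$. For $t\ge1$, convexity places $\{\rho_{jT}\le t\}$ inside $\vartheta_j+t^2(S_j-\vartheta_j)$. Since $S_j\subseteq\{\rho_{(j+1)T}\le2\}$, this proves (6).

By strong convexity, the left side of (7) is at most $(\rho_n(x)^2-\rho_n(y)^2)/2$. By (8), $\rho_n(x)\le i+2$. If $y\notin G_j$, then also $\rho_n(y)\ge2K-1\ge\sqrt2K$. This proves (7).

Under Assumption 1′, take $S_j=\mathbb B(\vartheta_j,1/\kappa)$ and $G_j=\mathbb B(\vartheta_j,2K)$, so (6) is immediate. Put $d=\|y-\vartheta_{j+i}\|$ and $z=\|x-y\|\le d+1$. Assumption 1′ at time $(j+i)T$ and Assumption 2 bound the left side of (7) by
$$-d^2+d+\tfrac12(i+1)z+\tfrac14z^2\le-d^2+d+\tfrac13(d+1)^2+\tfrac34(i+1)^2\le-\tfrac12d^2+\tfrac92+\tfrac34(i+1)^2 .$$
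This implies (7). ∎

**Lemma 2.** *If $U$ is convex, $t\in(0,1]$ and $x_0\in\mathbb R^q$, then*
$$\int e^{-tU}\le t^{-q}e^{(1-t)U(x_0)}\int e^{-U}.$$

*Proof.* Convexity gives $-tU(x)\le(1-t)U(x_0)-U(tx+(1-t)x_0)$. Exponentiate and integrate over $x$. ∎

**Lemma 3.** *Put $\gamma=1301\delta$. Whatever the value of $\bar Y_k$, for all $x$,*
$$\ln w_{k+1}(x)\ge\ln w_k(x)-\ell_k(x)+\delta(1-\gamma). \tag{9}$$
*Given the past, $y_k$ has a density bounded by $(3\sqrt q/\delta)^q/Z_k$.*

*Proof.* Fix $y_k$ and $\bar Y_k$, and let $x$ have density $w_k$. Let $z=\delta\langle\bar Y_k,x-y_k\rangle/K^2$, with standard deviation $\varsigma$. Step 2b gives $|\mathbb Ez|\le\delta\varsigma$. We have $e^{-\ell_k(x)}=e^{-\delta}\psi(z)$, where $\psi(z)=e^{-\max\{z,-\delta\}}$.

If $\varsigma\le35\delta$, the inequality $\psi(z)\le1-z+z^2$ gives
$$\mathbb E\psi(z)\le1+\delta\varsigma+(1+\delta^2)\varsigma^2\le1+1300\delta^2 .$$

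Suppose $\varsigma>35\delta$. The variable $z$ is log-concave. A real log-concave variable with mean $0$ and variance $1$ is nonnegative with probability at least $1/e$ and has density at most $1$ [18, Lemmas 5.4, 5.5]. Hence $z\ge(1/6-\delta)\varsigma\ge5\delta$ with probability at least $1/e-1/6>1/5$. Therefore
$$\mathbb E\psi(z)\le\tfrac45e^\delta+\tfrac15e^{-5\delta}\le1 .$$

In both cases $\int e^{-U_k-\ell_k}\le Z_ke^{-\delta+1300\delta^2}$. Since $\lambda^{-q}=e^{\delta^2}$, Lemma 2 gives, for every $x$,
$$\ln Z_{k+1}\le\ln Z_k+(1-\lambda)(U_k+\ell_k)(x)-\delta(1-\gamma).$$
Adding $U_{k+1}(x)=\lambda(U_k+\ell_k)(x)$ proves (9).

Since $U_k\ge0$, the entropy of $w_k$ is at least $\ln Z_k$. The Gaussian maximizes entropy for a given covariance, so $\sqrt{\det\Sigma_k}\ge(2\pi e)^{-q/2}Z_k$. The unit ball has volume at least $(2/\sqrt q)^q$. Thus $y_k$ is uniform on an ellipsoid of volume at least $(\delta/(3\sqrt q))^qZ_k$. ∎

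**Definition.** A round $k$ of epoch $j$ is *good* if $y_k\in G_j$, and *bad* otherwise. Let $\beta_j$ be the fraction of bad rounds in the epoch. Let $\mathrm{av}_j(F)$ be the average of a function $F$ over $S_j$, and let $\mathbb E_j$ be expectation given the history before epoch $j$.

Let $\bar\xi_k$ be the average noise in round $k$. Put $\nu_k(x)=\langle\bar\xi_k,x-y_k\rangle^2/\|x-y_k\|^2$, with $\nu_k(y_k)=0$. With $k$ ranging over epoch $j$, define
$$\eta=\frac q{\delta^2N},\qquad e_{k,i}=\frac{2(i+2)^2+\mathrm{av}_{j+i}(\nu_k)}{K^2},\qquad X_j=\eta+\frac1N\sum_k\sum_{i\ge0}2^{-i}e_{k,i},$$
$$A_j=\frac1{\delta N}\sum_{i\ge0}2^{-i}\mathrm{av}_{j+i}(U_{jN}),\qquad h_k=\frac1{\delta N}\ln\frac{Z_k}{|S_j|},\qquad H_j=h_{jN}.$$

Here $A_j$ measures the penalty placed on the present and future target sets, and $H_j$ measures excess volume. By (2), $A_0$ is finite. In every part of Theorem 1, $\eta\to0$ as $K\to\infty$, uniformly in $q$ and $\kappa$. We assume from now on that $\eta\le0.01$.

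**Lemma 4.** *For every epoch $j$:*

(i) $\mathbb E_jX_j\le\eta+46/K^2$ *and* $A_{j+1}\le A_j/4+2X_j$;

(ii) $[H_{j+1}]_+\le H_j-\beta_j+A_j+X_j+\gamma$;

(iii) $H_{j+1}\le h_k+A_j+2X_j+\gamma$ *for every round $k$ of the epoch;*

(iv) *if $\beta_j<1/2$, then* $\|p_j-\vartheta_j\|\le6K$.

*Proof.* Fix $x$. The direction of $x-y_k$ is determined before the measurements of round $k$, so $\nu_k(x)$ has conditional mean at most $s^2/B\le1$. The sets $S_{j+i}$ are nonrandom and $\sum_i2^{-i}(2(i+2)^2+1)=46$. This gives the first claim.

Average (7) over the round and use $\langle\bar\xi_k,x-y_k\rangle\le\frac14\|x-y_k\|^2+\nu_k(x)$. We obtain
$$\mathrm{av}_{j+i}(\ell_k)\le\delta\big(1-\mathbf 1\{i=0,\ k\text{ bad}\}+e_{k,i}\big). \tag{10}$$
Also $\sum_{l\ge1}\lambda^l\le q/\delta^2=\eta N$. Unrolling step 2d therefore gives, for $jN\le k\le(j+1)N$,
$$\frac{\mathrm{av}_{j+i}(U_k)}{\delta N}\le\lambda^{k-jN}\frac{\mathrm{av}_{j+i}(U_{jN})}{\delta N}+\eta+\frac1N\sum_{k'}e_{k',i}, \tag{11}$$
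where $k'$ ranges over the epoch. Take $k=(j+1)N$, multiply by $2^{1-i}$ and sum over $i\ge1$. This yields $A_{j+1}\le2\lambda^NA_j+2X_j$. Since $\lambda^N=e^{-1/\eta}\le1/8$, (i) follows.

For $jN\le k\le(j+1)N$, let
$$\Psi_k=\frac{\mathrm{av}_j(-\ln w_k)-\ln|S_j|}{\delta N}=\frac{\ln(Z_k/|S_j|)+\mathrm{av}_j(U_k)}{\delta N}.$$
Jensen's inequality gives $\Psi_k\ge0$. Together with (6) and $U_k\ge0$, this gives
$$[H_{j+1}]_+\le\Psi_{(j+1)N}+\eta .$$
By (9) and (10), for each round $k$ of the epoch,
$$\Psi_{k+1}\le\Psi_k+\big(\gamma+e_{k,0}-\mathbf 1\{k\text{ bad}\}\big)/N .$$
Summing over the epoch and using $\Psi_{jN}\le H_j+A_j$ proves (ii). Summing from round $k$ onward proves (iii), because $\Psi_k\le h_k+A_j+X_j$ by (11).

If $\beta_j<1/2$, the ball of radius $4K$ about any good query contains more than half of the queries. So the ball of radius $4K$ about $p_j$ does too. It must contain a good query, which proves (iv). ∎

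### B. Proof of Theorem 1

*Part (c).* Lemma 4(i) gives $\sum_{j<J}A_j\le\frac43A_0+\frac83\sum_{j<J}X_j$. Telescoping Lemma 4(ii) then gives
$$\sum_{j<J}\beta_j\le[H_0]_++\tfrac43A_0+J\gamma+4\sum_{j<J}X_j .$$
For $K$ large in terms of $\varepsilon$, it follows that $\limsup_J J^{-1}\sum_{j<J}\mathbb E\beta_j\le\varepsilon/2$. If $\beta_j<1/2$, the error throughout epoch $j+1$ is at most $6K+1\le7R$, by Lemma 4(iv) and (2). Markov's inequality and (3) finish the proof.

*Parts (a) and (b).* Now $\delta=10^{-6}$ and $N\ge Kq\ln(2q\omega)$. We must also control the length of runs of unsuccessful epochs. Call epoch $j$ *regular* if $X_j\le1/800$ and every good round in it has $h_k\le0.01$.

By Lemma 3 and (6), the conditional probability that some good round has $h_k>0.01$ is at most
$$N\big(12K^2\omega\sqrt q/\delta\big)^qe^{-\delta N/100}.$$
For sufficiently large absolute $K$,
$$q\ln\frac{12K^2\omega\sqrt q}\delta\le\frac NK\Big(1+2\ln\frac{6K^2}\delta\Big)\le\frac{\delta N}{200}.$$
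The conditional probability of an irregular epoch is therefore at most
$$Ne^{-\delta N/200}+800\big(\eta+46/K^2\big). \tag{12}$$
This tends to zero as $K\to\infty$, uniformly in all other parameters.

Let $u_j$ be the least nonnegative integer with $A_j\le2^{u_j}/100$. Put
$$\tilde H_j=\frac1{\delta N}\ln\Big(\frac1{|S_j|}\int\exp(-2^{-u_j}U_{jN})\Big),$$
so that $\tilde H_j=H_j$ when $u_j=0$. Let $v_j$ be the least nonnegative integer with $\tilde H_j\le(v_j+1)/4$. Finally, set
$$d_j=\|\hat\theta_{jT}-\vartheta_j\|/K,\qquad W_j=d_j+4v_j+8u_j .$$

**Lemma 5.** *In every epoch,*
$$W_{j+1}\le W_j+19+12\log_2(1+200X_j).$$
*In a regular epoch, $W_{j+1}\le\max\{W_j-1,45\}$.*

*Proof.* Step 3b and (2) give $d_{j+1}\le d_j+3$. Put $a=[u_{j+1}-u_j]_+$. By Lemma 4(i), $a\le1+\log_2(1+200X_j)$.

Let $U=2^{-u_j}U_{jN}$. By the definition of $u_j$, some $x_0\in S_j$ has $U(x_0)\le\delta N/100$. Since all $\ell_k\ge0$,
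$$2^{-u_{j+1}}U_{(j+1)N}\ge\lambda^N2^{-a}U .$$
Lemma 2 with $t=\lambda^N2^{-a}$, together with (6), gives
$$\tilde H_{j+1}\le\tilde H_j+0.01+\delta+\eta a+\eta\le\tilde H_j+(1+a)/4 .$$
Thus $v_{j+1}\le v_j+1+a$ and $W_{j+1}\le W_j+7+12a$. This proves the first claim.

In a regular epoch, Lemma 4(i) gives $A_{j+1}\le2^{u_j-1}/100$, so $u_{j+1}\le[u_j-1]_+$ and $a=0$. If $u_j\ge1$, then $W_{j+1}-W_j\le3+4-8=-1$.

Now let $u_j=0$. Then $u_{j+1}=0$ and $A_j+2X_j+\gamma\le0.02$. If all rounds are bad, Lemma 4(ii) gives $H_{j+1}\le H_j-0.98$. Otherwise Lemma 4(iii), applied to a good round, gives $H_{j+1}\le0.03$. In both cases $v_{j+1}\le[v_j-1]_+$. So if $v_j\ge1$, then $W_{j+1}-W_j\le3-4=-1$.

It remains to treat $u_j=v_j=0$, where $W_j=d_j$ and $W_{j+1}=d_{j+1}$. Lemma 4(ii) gives $\beta_j\le0.27$, so $\|p_j-\vartheta_j\|\le6K$. If $d_j<42$, then $d_{j+1}\le45$. If $d_j\ge42$, step 3b covers a fraction $t\ge2/(d_j+6)$ of the segment to $p_j$. Hence
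$$d_{j+1}\le(1-t)d_j+6t+\tfrac12\le d_j-\frac{2(d_j-6)}{d_j+6}+\tfrac12\le d_j-1 .\qquad∎$$

We finish with an exponential drift argument in the manner of [17]. Let $V_j=2^{W_j/12}$. Lemma 5 gives $V_{j+1}\le3(1+200X_j)V_j$ in every epoch, and $V_{j+1}\le0.944V_j+14$ in a regular one. By (12) and Lemma 4(i), a sufficiently large absolute $K$ ensures
$$\mathbb E_jV_{j+1}\le0.95V_j+14 .$$
Hence $\mathbb EV_j\le0.95^jV_0+280\le281$ for $j\ge2W_0$.

During epoch $j$ we have $\|\hat\theta_n-\theta_n\|/R\le W_j+1/2$. This proves (5) with $n_0=\lceil2W_0\rceil T$. Since $t^2\le e^t$ for $t\ge0$, (5) and (3) give (4).

Finally we bound $W_0$. On $S_i$ we have $U_0\le(d_0+1+i)^2$, so $u_0=O(\ln(2+d_0))$. The gradient bound on $f_0$ gives $S_0\supseteq\mathbb B(\theta_0,1/\kappa)$. Evaluating the Gaussian integral,
$$\tilde H_0\le\frac q{\delta N}\ln\big(2^{u_0/2}K\kappa\sqrt q\big)=O(1+u_0+\ln\kappa).$$
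Thus $W_0=O(1+d_0+\ln\kappa)$. ∎

### C. Proof of Theorem 2

Maxima of affine functions with hidden parameters, and their smoothing, are standard in lower bounds for a fixed objective [13]–[15]. We place infinitely many such problems along a line, inside one convex function. A linear tilt then moves the minimum through them faster than they can be solved. Notation in this subsection is local.

Fix an integer $\tau\ge1$ and put
$$m=36\tau,\quad M=2m^2,\quad D=3\sqrt m,\quad t_j=jD,\quad c_0=(2+1/M)D/\tau .$$
Let $z_j$, $j\in\mathbb Z$, be independent and uniform on $[-1,1]^m$. For $x=(t,v)\in\mathbb R\times\mathbb R^m$, define
$$P(x)=\max_{j\in\mathbb Z}\Big\{t_jt-\tfrac12t_j^2+m\|v-z_j\|_\infty\Big\},\qquad P_M(x)=\min_{x'}\Big\{P(x')+\tfrac M2\|x-x'\|^2\Big\},$$
$$f_n(x)=\tfrac12\|x\|^2+P_M(x)-c_0nt .$$
The Moreau envelope $P_M$ is convex with $M$-Lipschitz gradient, and
$$g=\nabla P_M(x)\iff g\in\partial P(x-g/M). \tag{13}$$
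So the $f_n$ lie in the smooth class with $\mu=1$ and $L=1+M$, and their gradient drift is $c_0$.

**Lemma 6.** (i) *If $j\tau\le n\le j\tau+\tau/9$, the $v$-component of $\theta_n$ is $\frac M{M+1}z_j$.*

(ii) *Given $(t,v)$, let $\mathcal J$ be the set of the at most three indices $j$ with $|t_j-\frac M{M+1}t|<3D/2$. Then $\nabla P_M(t,v)$ can be computed from any indexed list of entries $z_{ji}$ that includes all those with*
$$j\in\mathcal J,\qquad |v_i-z_{ji}|\ge\|v-z_j\|_\infty-1/m. \tag{14}$$

*Proof.* We have $t_jt-t_j^2/2=t^2/2-(t-t_j)^2/2$, and the norm terms in $P$ differ by at most $2m$. So $j$ can attain the maximum only if $(t-t_j)^2\le(t-t_l)^2+4m$ for all $l$. Since $D^2=9m$, every maximizing $j$ has $|t-t_j|<D$. If $|t-t_j|\le D/4$, then $j$ is the only maximizer. Locally, $P$ is a maximum of finitely many affine pieces with gradients $(t_j,\pm me_i)$, where the $e_i$ are the coordinate vectors.

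(i) Let $t'=t_j+c_0(n-j\tau)$. Then $|t'-t_j|\le D/4$, so
$$\partial P(t',z_j)=\{t_j\}\times\{u:\|u\|_1\le m\}.$$
This set contains $g=(t_j,-\frac M{M+1}z_j)$. Put $x=(t',z_j)+g/M$. By (13), $\nabla f_n(x)=x+g-(c_0n,0)=0$. The $v$-component of $x$ is as claimed.

(ii) Let $g=\nabla P_M(t,v)$ and $(t',v')=(t,v)-g/M$. By (13), $g$ is a convex combination of the gradients of the pieces active at $(t',v')$. Its first coordinate $g_0$ therefore satisfies $|g_0-t'|<D$, and
$$\Big|\frac{Mt}{M+1}-t'\Big|=\frac{|g_0-t'|}{M+1}<\frac D2,\qquad \|v-v'\|_\infty\le\frac mM=\frac1{2m}.$$
Hence every active piece has indices satisfying (14).

Let $P'$ be the maximum of the pieces belonging to the listed entries. It has the same value and the same active pieces at $(t',v')$ as $P$. Applying (13) to $P'$ gives $g=\nabla P'_M(t,v)$. ∎

**Lemma 7.** *Any estimates $\hat z_0,\dots,\hat z_{J-1}$ computed from $J\tau$ adaptive, possibly randomized, exact queries to $\nabla P_M$ satisfy*
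$$\sum_{j=0}^{J-1}\mathbb E\|\hat z_j-z_j\|^2\ge Jm/12 .$$

*Proof.* Fix the random seed. We answer a query $(t,v)$ by a *sweep* of each $z_j$, $j\in\mathcal J$, that still has undisclosed entries.

A sweep lowers a radius $\varrho$ through the grid $\mathbb Z/m$, starting above $\|v\|_\infty+1$. At each stage it discloses all undisclosed entries with $|v_i-z_{ji}|\ge\varrho$. It stops one stage after its first disclosure. The radius at that first disclosure is at most $\|v-z_j\|_\infty$, so all entries in (14) end up disclosed. By Lemma 6(ii), these answers determine the gradient.

By induction over stages, given everything reported so far, the undisclosed entries are independent and uniform on intervals. Let $l_{ji}\le2$ be their lengths, with $l_{ji}=0$ for a disclosed entry.

A stage tests a part of each interval of some length $b_i\le2/m$, determined by the past. Thus $b=\sum_ib_i\le2$. An interval of length $l>0$ has expected new length $(l-b_i)^2/l\ge l-2b_i$, so the expected total loss of length is at most $2b$. The stage makes a disclosure with probability at least
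$$1-\prod_i(1-b_i/2)\ge1-e^{-b/2}\ge b/4 .$$
Consequently the expected sum of the values $b$, up to and including the first disclosure, is at most $4$. The last stage adds at most $2$. So a sweep loses expected length at most $12$, and a query at most $36$.

The initial total length over $0\le j<J$ is $2Jm$. After $J\tau$ queries its expectation is at least $2Jm-36J\tau=Jm$. The conditional variance of an entry is $l_{ji}^2/12\ge(2l_{ji}-1)/12$. Summing over the $Jm$ entries proves the lemma. ∎

*Proof of the theorem.* We give three random families of admissible sequences. Each comes with a length $\Lambda$ such that, for every algorithm,
$$\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb E\min\{\|\hat\theta_i-\theta_i\|^2,\Lambda^2\}\ge\frac{\Lambda^2}{500}. \tag{15}$$
The expectation includes the draw of the sequence. In each case we project the relevant component of the estimate onto a convex set of diameter at most $\Lambda$ containing that component of the target. The squared error of the projection is at most the truncated loss in (15).

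*Family 1, for $\min\{q,\sqrt\kappa\}\ge60$.* Take $\tau=\lfloor\min\{q,\sqrt\kappa\}/60\rfloor$, so that $m+1\le q$ and $1+M\le\kappa$. Use the functions above, with only the quadratic term in any extra coordinates. The independent noise can be treated as part of the seed.

Project onto $\frac M{M+1}[-1,1]^m$. Apply Lemmas 6(i) and 7 to the times $j\tau+i$, $0\le j<J$, separately for each integer $0\le i\le\tau/9$. With $\Lambda=2\sqrt m$, the average in (15) at $n=J\tau$ is at least
$$\frac19\Big(\frac M{M+1}\Big)^2\frac m{12}\ge\frac{\Lambda^2}{500}.$$
Now rescale to $\mu r^2f_n(x/r)$, with $r=c/(\mu c_0)$. The gradient drift becomes $c$, and the length becomes
$$\Lambda=2r\sqrt m\ge\frac{\tau c}{4\mu}\ge\frac{\min\{q,\sqrt\kappa\}\,c}{480\mu}.$$

*Family 2.* Take $f_n(x)=\frac\mu2\|x-\theta_n\|^2$, where $\theta_n=\pm\frac c{2\mu}e_1$ with independent fair signs. Since $\hat\theta_n$ is independent of $\theta_n$, (15) holds with $\Lambda=c/\mu$.

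*Family 3, for $qs^2\ge c^2$.* This is the usual blockwise testing argument, cf. [16]. Use the same quadratics, with
$$\tau=\lceil(qs^2/c^2)^{1/3}\rceil,\qquad h=\frac s{\mu\sqrt{3\tau}}.$$
For independent uniform $\chi_l\in\{\pm1\}^q$, put
$$\theta_{3\tau l+i}=h\chi_l\min\{i/\tau,\,1,\,3-i/\tau\},\qquad 0\le i<3\tau .$$
The gradient drift is at most $\mu h\sqrt q/\tau\le c$. A measurement is equivalent to observing $\theta_n-\xi_n/\mu$.

Flipping one sign moves the mean of these Gaussian observations by at most $2h\sqrt{3\tau}=2s/\mu$, which is two standard deviations. Every test of that sign therefore errs with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. In the middle third of a block, the projection onto $[-h,h]^q$ thus has mean squared error at least $0.15qh^2$. So (15) holds with
$$\Lambda=2h\sqrt q\ge\frac{(qcs^2)^{1/3}}{2\mu}.$$

If the noise term is the larger term of $\Delta$, then $qs^2\ge c^2$ and we use Family 3. Otherwise we use Family 1 when it is available, and Family 2 when it is not. In all cases $\Lambda\ge\Delta/960$.

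The truncated losses are bounded, so by the reverse Fatou lemma (15) holds for some fixed sequence in the family. Finally, for $d\ge0$,
$$\min\{d^2,\Lambda^2\}\le\Lambda^2/1000+\Lambda^2\,\mathbf 1\{d\ge\Lambda/32\},$$
and $\Lambda/32\ge10^{-5}\Delta$. ∎

### D. Proof of Proposition 1

Dividing the functions and measurements by $\mu$, assume $\mu=1$. Put $\sigma^2=qs^2$ and $\alpha=\min\{\kappa^{-1/2},(c/\sigma)^{2/3}\}$, with $c/0=\infty$. Starting from $v_0=\hat\theta_0$, run
$$x_n=\frac{\hat\theta_n+\alpha v_n}{1+\alpha},\qquad \hat\theta_{n+1}=x_n-\alpha^2Y_n,\qquad v_{n+1}=(1-\alpha)v_n+\alpha x_n-\alpha Y_n .$$
Let $g=\nabla f_n(x_n)$ and take expectations given the past. Smoothness, strong convexity and convexity of the squared norm give, respectively,
$$\mathbb E\rho_n(\hat\theta_{n+1})^2\le\rho_n(x_n)^2-\alpha^2\|g\|^2+\alpha^2\sigma^2,$$
$$\rho_n(x_n)^2\le(1-\alpha)\rho_n(\hat\theta_n)^2+2\langle g,x_n-(1-\alpha)\hat\theta_n-\alpha\theta_n\rangle-\alpha\|x_n-\theta_n\|^2,$$
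$$\mathbb E\|v_{n+1}-\theta_n\|^2\le(1-\alpha)\|v_n-\theta_n\|^2+\alpha\|x_n-\theta_n\|^2-2\alpha\langle g,(1-\alpha)v_n+\alpha x_n-\theta_n\rangle+\alpha^2(\|g\|^2+\sigma^2).$$
When these are added, the inner products cancel by the choice of $x_n$. With $E_n^2=\rho_n(\hat\theta_n)^2+\|v_n-\theta_n\|^2$, we get
$$\mathbb E\big[\rho_n(\hat\theta_{n+1})^2+\|v_{n+1}-\theta_n\|^2\big]\le(1-\alpha)E_n^2+2\alpha^2\sigma^2 .$$
By (2) and (8), $E_{n+1}$ exceeds the square root of the bracket by at most $\sqrt5\,c$. Young's inequality now gives, for full expectations,
$$\mathbb EE_{n+1}^2\le(1-\alpha/2)\,\mathbb EE_n^2+3\alpha^2\sigma^2+15c^2/\alpha .$$
Hence $\limsup_n\mathbb EE_n^2\le6\alpha\sigma^2+30c^2/\alpha^2$. Since $\|\hat\theta_n-\theta_n\|\le E_n$, substituting $\alpha$ proves the claim. ∎
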